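# A resampling procedure for convex M-estimation in nearly linear dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Farah, Latouche and Bouaziz (2025) estimate the density at a quantile by regressing an estimating function on Gaussian perturbations of its argument. We show that these perturbations give a limit theory for nonsmooth convex M-estimation when the dimension $d$ is almost proportional to the sample size $n$. The data are i.i.d. The loss is any convex function whose subgradients have norm $O(\sqrt d)$, bounded directional fourth moments and a nondegenerate covariance. Smoothness and positive curvature are required only of the expected loss.

If $d\log^4n=o(n)$, every linear contrast of the minimizer of the Gaussian-smoothed loss is asymptotically normal around a deterministic centre, and resampling estimates its asymptotic variance consistently. The centre is within $O(d/n)$ of the true parameter. If the expected subgradient has smoothness $\beta\ge2$, a correction based on sample splitting gives Wald intervals for the true parameter when $d=o(n^{1-1/\beta})$. Beyond this threshold, no estimator has the classical linear expansion uniformly over the class. The first result is extended to censored quantile regression with Kaplan–Meier weights.

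## 1 Introduction

The standard error of a sample quantile involves the density at that quantile. In quantile regression, and more generally for the minimizer of a convex loss, this density is replaced by the Hessian of the expected loss. When the loss is not smooth, the Hessian has no direct empirical counterpart. This raises a basic question for studies that adjust for many covariates: how many parameters can such a model have before Wald inference breaks down?

The classical answers use uniform control of an empirical process. For discontinuous scores, He and Shao (2000) obtain asymptotic normality when $d^3/n\to0$, up to logarithms. For smoothed quantile regression, He et al. (2023) need $d^{8/3}/n\to0$. Chen et al. (2026) treat other nonsmooth losses of a residual or linear index, with the classical Bahadur exponent $3/4$. Even for smooth likelihoods, a bias appears when $d$ is of order $\sqrt n$ (Portnoy, 1988). Limit theorems with $d$ proportional to $n$ use a regression structure or smoothness of the individual losses (El Karoui et al., 2013; Lei et al., 2018; Louart, 2026). We know of no central limit theorem for general nonsmooth convex losses with $d$ much larger than $\sqrt n$.

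Zeng and Lin (2008) and Lin et al. (2015) estimate the slope of a nonsmooth estimating function by least squares on Gaussian perturbations. For one quantile, Farah et al. (2025) study perturbations of size $\sigma_n/\sqrt n$, and obtain consistency for $\sigma_n\asymp n^\alpha$ with $|\alpha|<1/2$. By Stein's identity, theirs is a kernel estimator with bandwidth $\sigma_n/\sqrt n$, so it does not have the parametric rate announced there. We show that it has a different strength. Up to logarithms, their range for $\sigma_n$ remains valid for general convex losses with $n$ replaced by $n/d$. Under the moment and population conditions of Section 2.1, this leads to two results.

1. The resampling estimator is asymptotically normal around a deterministic centre, with a consistent standard error, for $d$ as large as $o(n/\log^3n)$ (Theorem 3.2). No entropy condition, regression structure or sample splitting is needed.
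2. If the expected subgradient has smoothness $\beta\ge2$, the classical expansion around the true parameter is uniformly attainable if and only if $d=o(n^{1-1/\beta})$ (Theorems 4.1 and 4.2).

The threshold $n^{1-1/\beta}$ is known for a given smooth functional of a high-dimensional mean (Nemirovski, 2000; Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023). Here the target is the root of an unknown function, observed through discontinuous terms. We borrow from that literature the unbiased estimation of polynomials from independent subsamples, and Nemirovski's lower bound argument.

The main idea behind Theorem 3.2 is that the Gaussian perturbation hides the influence of any single observation on the estimator. The data then remain almost independent given the perturbed estimator. This principle comes from differential privacy (Dwork et al., 2015; Rogers et al., 2016), and convexity turns it into a relative error bound for the Hessian. Bounding the influence requires a Hessian bound in turn. We break this circle by induction along gradient iterates, in the spirit of Ma et al. (2020).

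Section 2 describes the setting and the procedure. Section 3 gives the central limit theorem, and Section 4 identifies the critical dimension. Section 5 treats right-censored data and Section 6 concludes. All proofs are in the Supplemental material.

## 2 Methods

### 2.1 Preliminaries

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$. For each $z$, let $\ell(\cdot,z)$ be convex on $\mathbb R^d$, with a jointly measurable subgradient $\psi(\theta,z)$. Put
$$\Psi_n(\theta)=\frac1n\sum_{i=1}^n\psi(\theta,Z_i),\qquad m(\theta)=\mathbb E\psi(\theta,Z).$$
The target $\theta_0$ satisfies $m(\theta_0)=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The dimension, the loss and the law of $Z$ may depend on $n$, but the constant $K\ge1$ below may not.

**(A1)** $|\psi(\theta,z)|\le K\sqrt d$ for all $\theta$ and $z$.

**(A2)** $\mathbb E(v^T\psi(\theta,Z))^4\le K$ for $|v|=1$ and $|\theta-\theta_0|\le1/K$. The matrix $V=\mathbb E\psi(\theta_0,Z)\psi(\theta_0,Z)^T$ satisfies $V\succeq I/K$.

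**(A3)** There is a symmetric matrix $A$, with $I/K\preceq A\preceq KI$, such that for every $t\le1/K$ the map $\theta\mapsto m(\theta)-A(\theta-\theta_0)$ is $Kt$-Lipschitz on $\{|\theta-\theta_0|\le t\}$.

Condition (A3) holds when the expected loss has a Lipschitz, well-conditioned Hessian near $\theta_0$. For one quantile, $A$ is the density at that quantile. For a unit vector $a$, which may depend on $n$, the classical linear term is
$$\mathbb L_n(a)=-\frac1{\sqrt n}\sum_{i=1}^na^TA^{-1}\psi(\theta_0,Z_i).$$

### 2.2 Resampling procedure

Fix a deterministic $\sigma_n>0$ and put $h=\sigma_n/\sqrt n$.

**Step 1.** Draw $G_1,\dots,G_B$ independently from $\mathcal N(0,I_d)$.

**Step 2.** For a centre $\theta$, regress $\sqrt n\,\Psi_n(\theta+hG_j)$ on an intercept and $\sigma_nG_j$ by least squares.

**Step 3.** Take as estimator $\hat\theta$ the centre at which the intercept vanishes, and estimate $A$ by the fitted slope there.

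As in Farah et al. (2025), we study the limit $B\to\infty$. Write $\mathbb E_G$ for expectation over an independent $G\sim\mathcal N(0,I_d)$. The intercept becomes $\sqrt n\,U(\theta)$ and the slope becomes $\hat A(\theta)$, where
$$U(\theta)=\mathbb E_G\Psi_n(\theta+hG),\qquad \hat A(\theta)=h^{-1}\mathbb E_G[\Psi_n(\theta+hG)G^T]=\nabla U(\theta).$$
Thus $\hat\theta$ minimizes the convex function $\sum_i\mathbb E_G\ell(\theta+hG,Z_i)$. It is an induced smoothing estimator in the sense of Brown and Wang (2005). If the minimizer is not unique or does not exist, $\hat\theta$ is defined arbitrarily.

With $\hat A=\hat A(\hat\theta)$, the same draws give the variance estimator
$$\hat v_a^2=a^T\hat A^{-1}\hat V\hat A^{-1}a,\qquad \hat V=\mathbb E_GV_n(\hat\theta+hG),\qquad V_n(\theta)=\frac1n\sum_{i=1}^n\psi(\theta,Z_i)\psi(\theta,Z_i)^T.$$

## 3 Theoretical results

Define
$$r=\sqrt{d/n},\qquad \varepsilon=r/\sigma_n,\qquad s=\sigma_nr,\qquad \eta=\sqrt\varepsilon\,\log n+s.$$
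We assume $\varepsilon\log^2n\to0$ and $s\log n\to0$, that is,
$$\sqrt{d/n}\,\log^2n\ \ll\ \sigma_n\ \ll\ \sqrt{n/d}\,/\log n.\tag{1}$$
Then $\eta\to0$. Such a $\sigma_n$ exists when $d\log^3n=o(n)$. The original choice $\sigma_n=1$ is allowed when $d\log^4n=o(n)$. In this section $C$ depends only on $K$.

**Proposition 3.1.** *Assume (A1)–(A3) and (1). For large $n$, with probability at least $1-\exp(-\frac12\log^2n)$, the function $U$ has a unique root and $\|\hat A-A\|\le C\eta$. Moreover, $|\hat\theta-\theta_0|=O_{\mathbb P}(r+s^2)$ and $\|\hat V-V\|=O_{\mathbb P}(\eta^{1/3})$.*

The next result shows that the sandwich formula describes the fluctuations of $\hat\theta$ throughout this range.

**Theorem 3.2.** *Assume (A1)–(A3) and (1). There is a deterministic $\theta_n^*$ such that, for large $n$,*
$$|\theta_n^*-\theta_0|\le C(1+\sigma_n^2)\,d/n,$$
*and, for every deterministic sequence of unit vectors $a$,*
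$$\sqrt n\,a^T(\hat\theta-\theta_n^*)=\mathbb L_n(a)+O_{\mathbb P}(\eta^{1/3}),\qquad \frac{\sqrt n\,a^T(\hat\theta-\theta_n^*)}{\hat v_a}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$

When $d\gg\sqrt n$, the remainder of the usual expansion around $\theta_0$ can exceed the linear term. The theorem says that, in each direction, this remainder is deterministic up to $o_{\mathbb P}(n^{-1/2})$.

**Corollary 3.3.** *Under the conditions of Theorem 3.2, the interval $a^T\hat\theta\pm z_{1-\alpha/2}\hat v_a/\sqrt n$ covers $a^T\theta_0$ with probability tending to $1-\alpha$ in each of the following cases.*

*(i) $(1+\sigma_n^2)d=o(\sqrt n)$.*

*(ii) There is an orthogonal matrix $O$ with $Oa=-a$ such that replacing $y$ by $Oy$ preserves the law of the random function $y\mapsto\ell(\theta_0+y,Z)-\ell(\theta_0,Z)$.*

Case (ii) puts no further restriction on $d$. With $O=-I$, it covers every contrast in median regression with conditionally symmetric errors.

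## 4 Bias correction and the critical dimension

Without symmetry, the extent to which the bias can be removed depends on the smoothness of $m$. Fix $\beta\ge2$ and let $k=\lceil\beta\rceil-1$.

**(A4)** There is a polynomial map $\Pi(y)=Ay+\sum_{j=2}^k\Pi_j(y,\dots,y)$, where the $\Pi_j$ are symmetric $j$-linear maps of operator norm at most $K$, such that $|m(\theta_0+y)-\Pi(y)|\le K|y|^\beta$ for $|y|\le1/K$.

For $\beta=2$, this follows from (A3). The polynomial $\Pi$ is unknown.

### 4.1 Algorithm for bias correction

Suppose $d=o(n^{1-1/\beta})$. We can then choose a block size $N$ with
$$n/\log n\le N=o(n),\qquad \sqrt n\,(d/N)^{\beta/2}\to0.\tag{2}$$
Let $L=\lceil3\beta\rceil$. For nonempty $S\subseteq\{1,\dots,k\}$, put $c_S=(-1)^{k-|S|}|S|^k/k!$.

**Algorithm 1.**

**Step 1.** Run the resampling procedure with $\sigma=1$ on one block of $N$ observations. Call the estimator $\theta^\circ$ and the slope $\tilde A$. Every estimate of level $0$ equals $\theta^\circ$.

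**Step 2.** To form an estimate of level $l\ge1$, take $k$ estimates $y_1,\dots,y_k$ of level $l-1$ that share no block except that of Step 1. Take a new block, and let $\Psi$ be the average of $\psi(\cdot,Z_i)$ over it. With $\bar y_S=|S|^{-1}\sum_{j\in S}y_j$, set
$$t_l=\sum_Sc_S\big\{\bar y_S-\tilde A^{-1}\Psi(\bar y_S)\big\}.$$

**Step 3.** Return $\check\theta=t_L$. The new block at level $L$ contains all unused observations, and every other block has size $N$.

The number of blocks depends only on $\beta$, so the last one contains $n-o(n)$ observations. The only derivative estimated is the resampling slope $\tilde A$.

**Theorem 4.1.** *Assume (A1)–(A4) and $d=o(n^{1-1/\beta})$, and choose $N$ as in (2). For every deterministic sequence of unit vectors $a$,*
$$\sqrt n\,a^T(\check\theta-\theta_0)=\mathbb L_n(a)+o_{\mathbb P}(1).\tag{3}$$
*With $\hat v_a$ computed for $\sigma_n=1$, the interval $a^T\check\theta\pm z_{1-\alpha/2}\hat v_a/\sqrt n$ covers $a^T\theta_0$ with probability tending to $1-\alpha$.*

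Since the model may vary with $n$, these conclusions are uniform over all models with given $K$ and $\beta$.

### 4.2 Optimality

**Theorem 4.2.** *For each $\beta\ge2$ there are positive constants $K,c,d_0$ with the following property. For $d_0\le d\le n$, there are a convex loss and a finite family of distributions satisfying (A1)–(A4) such that every real-valued statistic $T$ obeys*
$$\max_{\mathbb P}\ \mathbb P\big(|T-e_1^T\theta_0|\ge c\,(d/n)^{\beta/2}\big)\ge1/3.$$
*The same bound holds with $T-e_1^T\theta_0$ replaced by $T-e_1^T\theta_0-\mathbb L_n(e_1)/\sqrt n$.*

Thus, for $K$ large enough, (3) is uniformly attainable exactly when $d=o(n^{1-1/\beta})$. If $d/n^{1-1/\beta}\to\infty$, even uniform root-$n$ consistency is impossible. The losses in the lower bound are smooth near $\theta_0$, so allowing nonsmooth losses does not lower the critical dimension. The case $\beta=2$ also shows that no estimator improves on the order $d/n$ in Theorem 3.2 under (A1)–(A3) alone.

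## 5 Right-censored data

Let $\tilde T$ be an event time with conditional density $f(\cdot\mid X)$ and conditional $p$-quantile $X^T\theta_0$, for a fixed $p\in(0,1)$. Let the censoring time $T^c$ be independent of $(X,\tilde T)$, and put $S_c(t)=\mathbb P(T^c\ge t)$. We assume the following, for some horizon $\tau$ and constants $c,C>0$.

* $S_c(\tau)\ge c$, $\mathbb P(\tilde T\ge\tau)\ge c$ and $X^T\theta_0\le\tau-c$.
* $|X|\le C\sqrt d$, $\mathbb EXX^T\succeq cI$, and $\mathbb E(v^TX)^4\le C$ for $|v|=1$.
* $f\le C$, $f(X^T\theta_0\mid X)\ge c$, and $f(\cdot\mid X)$ is $C$-Lipschitz within distance $c$ of $X^T\theta_0$.

With $W=\mathbb 1\{T^c\ge\tilde T\wedge\tau\}/S_c(\tilde T\wedge\tau)$, take
$$\ell=W\big\{(X^T\theta-\tilde T)_+\mathbb 1\{\tilde T\le\tau\}-pX^T\theta\big\},\qquad \psi=WX\big(\mathbb 1\{\tilde T\le\tau\wedge X^T\theta\}-p\big).$$
Conditions (A1)–(A3) then hold, with $A=\mathbb E[f(X^T\theta_0\mid X)XX^T]$; see Section S.6.

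Replacing $S_c$ by its Kaplan–Meier estimator multiplies the $i$th loss by a random factor $w_i$. We mark the resulting estimators with a superscript $w$. For $X=1$ and data without ties, the weighted estimating function is $\hat F(\theta\wedge\tau)-p$, where $\hat F$ is the Kaplan–Meier distribution function (Satten and Datta, 2001). This is the setting of Farah et al. (2025).

**Proposition 5.1.** *Assume the conditions of this section, (1) and $\sigma_n\ge1$. Then $\|\hat A^w-A\|$ and $\|\hat V^w-V\|$ tend to zero in probability. With $\theta_n^*$ and $a$ as in Theorem 3.2,*
$$\sqrt n\,a^T(\hat\theta^w-\theta_n^*)=-\frac1{\sqrt n}\sum_{i=1}^nw_i\,a^TA^{-1}\psi(\theta_0,Z_i)+o_{\mathbb P}(1).$$

The sum on the right is a scalar Kaplan–Meier integral. In general its variance contains the usual correction for estimating $S_c$. That correction vanishes in the following case.

**Corollary 5.2.** *Suppose also that the first covariate equals $\pm1$ with equal probabilities, independently of the other covariates, the event time and the censoring time jointly. Then $\sqrt n\,e_1^T\hat\theta^w/\hat v^w_{e_1}$ converges in distribution to $\mathcal N(0,1)$.*

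This is the null hypothesis of a balanced randomized trial in which treatment affects neither survival nor censoring. With $\sigma_n=1$, the Wald test keeps its asymptotic level after adjustment for $o(n/\log^4n)$ covariates.

## 6 Conclusion

Under (A1)–(A3), Gaussian resampling gives a normal limit and a consistent standard error for arbitrary convex losses, up to a dimension within logarithmic factors of $n$. The remaining obstacle to inference is a deterministic bias. The smoothness of the expected subgradient determines the dimension up to which this bias can be uniformly removed.

Theorem 3.2 concerns the smoothed estimator with $B=\infty$. We do not know whether it holds for the unsmoothed minimizer in the same range of dimensions. Algorithm 1 uses many blocks and is meant to establish the threshold, not to serve in small samples. We have not analysed it with estimated censoring weights.

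## Supplemental material: proofs and technical details

### S.1 Preliminaries

Except in Sections S.5 and S.6, we translate so that $\theta_0=0$. Throughout, $n$ is large and $\lambda=\log^2n$. A quantity is *negligible* if it is $O(e^{-c\lambda})$ for some $c>0$. It remains negligible after multiplication by any fixed power of $n$. From (1),
$$\sqrt d/n=\varepsilon h,\qquad s=h\sqrt d,\qquad r^2=\varepsilon s,\qquad h\ge1/n,\qquad \eta\ge r\log n.$$
Since $h\le s=o(1/\log n)$, Gaussian concentration gives $\mathbb P(h|G|>c)\le e^{-\lambda}$ for every fixed $c>0$.

For a function $w$, write $w_g(\theta)=\mathbb E_Gw(\theta+gG)$. We use the two scales $g\in\{h,\bar h\}$, where $\bar h=h/\sqrt2$, so that $(w_{\bar h})_{\bar h}=w_h$. The matrix
$$H_g(\theta,z)=\nabla\psi_g(\theta,z)=g^{-1}\mathbb E_G[\psi(\theta+gG,z)G^T]$$
is the Hessian of a convex function. By (A1), $0\preceq H_g\preceq2Kn\varepsilon I$.

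We use the bounded differences, Efron–Stein and Gaussian Poincaré inequalities (Boucheron et al., 2013). We also use the matrix Freedman inequality (Tropp, 2011): symmetric $d\times d$ martingale differences with $\|X_i\|\le M$ satisfy
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x,\ \Big\|\sum_i\mathbb E_{i-1}X_i^2\Big\|\le\nu\Big)\le2d\exp\Big(-\frac{x^2}{2\nu+2Mx/3}\Big).\tag{S1}$$

Let $\Lambda_y=\exp(y^TG/g-|y|^2/(2g^2))$, so that $w_g(\theta+y)=\mathbb E_G[\Lambda_yw(\theta+gG)]$.

**Lemma S.1.**

*(a) $|w_g(\theta+y)|^2\le e^{|y|^2/g^2}\,\mathbb E_Gw(\theta+gG)^2$.*

*(b) If $|y|\log n\le g$, then $\mathbb E_G(|\Lambda_y-1|-C|y|g^{-1}\log n)_+\le e^{-\lambda}$ for an absolute constant $C$.*

*(c) If $w$ has a bounded continuous gradient and $\Delta$ is a random vector with $|\Delta|\le g$, then*
$$\mathbb E\{w_g(\theta+\Delta)-w_g(\theta)\}^2\le2\,\|\mathbb E\Delta\Delta^T\|\ \mathbb E_G|\nabla w(\theta+gG)|^2.$$

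*Proof.* Part (a) is the Cauchy–Schwarz inequality.

For (b), write $\Lambda_y=e^{u\zeta-u^2/2}$, with $u=|y|/g$ and $\zeta$ standard normal. On $\{|\zeta|\le3\log n\}$ we have $|\Lambda_y-1|\le Cu\log n$. The complement contributes at most $\mathbb P(|\zeta|>3\log n)+\mathbb P(|\zeta+u|>3\log n)\le e^{-\lambda}$.

For (c), translate and rescale so that $\theta=0$ and $g=1$. The Hermite expansion of $w$ gives
$$w_1(y)-w_1(0)=\sum_{j\ge1}\frac{\langle T_j,y^{\otimes j}\rangle}{j!},\qquad \sum_{j\ge1}\frac{|T_j|^2}{j!}=\operatorname{Var}w(G)\le\mathbb E|\nabla w(G)|^2,$$
where $|T_j|$ is the Hilbert–Schmidt norm of the tensor $T_j$. View $T_j$ as a $d^{j-1}\times d$ matrix. Since $|\Delta|\le1$,
$$\mathbb E\langle T_j,\Delta^{\otimes j}\rangle^2\le\mathbb E|T_j\Delta|^2\le|T_j|^2\,\|\mathbb E\Delta\Delta^T\|.$$
Now apply Minkowski's inequality and $(\sum_j|T_j|/j!)^2\le(e-1)\sum_j|T_j|^2/j!$. ∎

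**Lemma S.2.** *For $|\theta|\le1/(2K)$, $|v|=1$ and $g\in\{h,\bar h\}$:*

*(a) $\mathbb E\{v^T(\psi(\theta,Z)-\psi(0,Z))\}^2\le C|\theta|^{2/3}$.*

*(b) $\|\nabla m_g(\theta)-A\|\le C(|\theta|+s)$ and $|m_g(\theta)-A\theta|\le C(|\theta|^2+s^2)$.*

*Proof.* (a) Put $t=|\theta|$ and $u=v^T(\psi(\theta,Z)-\psi(0,Z))$. Let $D(x)=\ell(x,Z)-\ell(0,Z)-\psi(0,Z)^Tx\ge0$. The subgradient inequality at $\theta$ gives $\pm tu\le D(\theta\pm tv)-D(\theta)$, so
$$t|u|\le D(\theta+tv)+D(\theta-tv).$$
For $|x|\le1/K$ we have $\mathbb ED(x)\le m(x)^Tx\le C|x|^2$. Hence $\mathbb E|u|\le Ct$. Finally, $\mathbb Eu^2\le(\mathbb E|u|)^{2/3}(\mathbb Eu^4)^{1/3}$.

(b) Let $R$ be the map $x\mapsto m(x)-Ax$, evaluated at the projection of $x$ onto the ball of radius $1/K$. By (A3), $R$ is Lipschitz, $|R(x)|\le K|x|^2$, and $\|\nabla R(x)\|\le K|x|$ almost everywhere. So $R_g$ and $\nabla R_g$ obey the stated bounds. The difference $m(x)-Ax-R(x)$ vanishes on the ball and is bounded by $C(\sqrt d+|x|)$. Its smoothing, and the gradient of its smoothing, are therefore negligible at $\theta$. ∎

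The vector $U(0)$ is an average of i.i.d. vectors of norm at most $K\sqrt d$, with mean $m_h(0)=O(s^2)$. Using the bounded differences inequality, we can fix $C_0\ge8K^2$ such that
$$\mathbb E|U(0)|^2\le C(r^2+s^4),\qquad \mathbb P(2K|U(0)|>C_0\eta)\le e^{-\lambda}.\tag{S2}$$

For an $\mathbb R^d$-valued function $t$ of the sample, let $t^{(i)}$ be its value when $Z_i$ is replaced by an independent copy. For $\delta\ge e^{-\lambda}$, call $t$ *$\delta$-stable* if
$$\mathbb P(|t|>C_0\eta)\le\delta\qquad\text{and}\qquad\mathbb P(|t-t^{(i)}|>C_0\varepsilon h)\le\delta\quad\text{for every }i.$$
The next lemma takes the place of an entropy bound.

**Lemma S.3.** *Let $t$ be $\delta$-stable, let $g\in\{h,\bar h\}$, and put $\vartheta=t+gG$. Let $Q(\theta,z)$ be measurable, positive semidefinite $d\times d$ matrices, and put $\bar Q(\theta)=\mathbb EQ(\theta,Z)$. If $\|Q\|\le Cn\varepsilon$ and $\|\bar Q\|\le C$ everywhere, then for some constant $C'$,*
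$$\mathbb P\Big(\Big\|\frac1n\sum_iQ(\vartheta,Z_i)-\bar Q(\vartheta)\Big\|>C'\sqrt\varepsilon\log n\Big)\le5n\delta.$$

*Proof.* Let $P$ be the law of $Z$ and $\varphi$ the $\mathcal N(0,g^2I)$ density. Let $p_i$ be the density of $\vartheta$ given $Z_{1:i}$. Then
$$p_i(x)=\mathbb E[\varphi(x-t)\mid Z_{1:i}],\qquad p_{i-1}(x)=\mathbb E[\varphi(x-t^{(i)})\mid Z_{1:i}].$$
Given $(\vartheta,Z_{1:i-1})$, the variable $Z_i$ has density $k_i=p_i(\vartheta)/p_{i-1}(\vartheta)$ with respect to $P$.

Put $\kappa=C''\varepsilon\log n$, with $C''$ a large constant, and $E_i=\int(|k_i-1|-\kappa)_+\,dP$. The function $(p,p')\mapsto(|p-p'|-\kappa p')_+$ is convex. Jensen's inequality and Lemma S.1(b) therefore give
$$\mathbb EE_i=\mathbb E\int(|p_i-p_{i-1}|-\kappa p_{i-1})_+\,dx\le\mathbb E\big(|\Lambda_{t-t^{(i)}}-1|-\kappa\big)_+\le e^{-\lambda}+2\delta.$$
Hence $\sum_iE_i\le1$ with probability at least $1-3n\delta$.

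Write $Q_i=Q(\vartheta,Z_i)$, and let $\mathbb E_{i-1}$ denote expectation given $(\vartheta,Z_{1:i-1})$. Because $Q\succeq0$, for $|v|=1$ we have
$$|v^T(\mathbb E_{i-1}Q_i-\bar Q(\vartheta))v|\le\int v^TQ(\vartheta,z)v\,|k_i-1|\,dP\le C\kappa+Cn\varepsilon E_i.$$
On $\{\sum_iE_i\le1\}$, it follows that $n^{-1}\sum_i\mathbb E_{i-1}Q_i$ is within $O(\varepsilon\log n)$ of $\bar Q(\vartheta)$. On the same event, $X_i=Q_i-\mathbb E_{i-1}Q_i$ satisfies
$$\sum_i\mathbb E_{i-1}X_i^2\preceq Cn\varepsilon\sum_i\mathbb E_{i-1}Q_i\preceq O(n^2\varepsilon)\,I.$$
Apply (S1) with $x$ a large multiple of $n\sqrt{\varepsilon\lambda}$. Since $\varepsilon\lambda\to0$, its right side is at most $2de^{-\lambda}\le2n\delta$. ∎

Define
$$\mathcal D(\theta)^2=\mathbb E_G\Big\|\frac1n\sum_iH_{\bar h}(\theta+\bar hG,Z_i)-A\Big\|^2.$$
Since $H_h=(H_{\bar h})_{\bar h}$, Lemma S.1(a) gives, for every $y$,
$$\|\hat A(\theta+y)-A\|\le e^{|y|^2/h^2}\,\mathcal D(\theta).\tag{S3}$$

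**Lemma S.4.** *There is a constant $C_1$ such that every $\delta$-stable $t$ satisfies $\mathbb P(\mathcal D(t)>C_1\eta)\le n^5\delta$.*

*Proof.* Apply Lemma S.3 with $g=\bar h$ and $Q=H_{\bar h}\mathbb 1\{|\theta|\le1/(2K)\}$, and use Lemma S.2(b). Outside an event of joint probability at most $7n\delta$, the norm in the definition of $\mathcal D(t)$ is at most $C(\eta+|t+\bar hG|)$. This norm never exceeds $n$.

By Markov's inequality, outside a set of samples of probability at most $7n^4\delta$, the exceptional event has conditional probability at most $n^{-3}$. For the other samples, $\mathcal D(t)^2\le C(\eta^2+|t|^2+s^2)+1/n$. It remains to use $\mathbb P(|t|>C_0\eta)\le\delta$. ∎

### S.2 Proof of Proposition 3.1

Let $F(\theta)=\theta-A^{-1}U(\theta)$, $t_0=0$ and $t_{j+1}=F(t_j)$. Put $\gamma=eKC_1\eta$, which tends to zero. By (S3), if $\mathcal D(\theta)\le C_1\eta$, then $\|\nabla F\|\le\gamma$ within distance $h$ of $\theta$.

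Let $\Omega_j$ be the event that $2K|U(0)|\le C_0\eta$ and that $\|\nabla F\|\le\gamma$ within distance $h/2$ of the polygonal path through $t_0,\dots,t_j$. We show by induction that
$$\mathbb P(\Omega_j^c)\le\delta_j:=n^{7(j+1)}e^{-\lambda}.$$
For $j=0$, this follows from (S2) and Lemma S.4.

On $\Omega_j$ we have $|t_{l+1}-t_l|\le\gamma^lK|U(0)|$ for $l\le j$. Hence $|t_l|\le2K|U(0)|$ for $l\le j+1$.

Next put $\rho=4K^2\varepsilon h$, which is at most $h/2$. Replacing one observation changes $F$ by at most $2K^2\sqrt d/n=\rho/2$ at every point. So on $\Omega_j$, for $l\le j$, the bound $|t_l-t_l^{(i)}|\le\rho$ implies
$$|t_{l+1}-t_{l+1}^{(i)}|\le|F(t_l)-F(t_l^{(i)})|+\rho/2\le\gamma\rho+\rho/2\le\rho.$$
As $t_0=t_0^{(i)}$, this bound holds for all $l\le j+1$.

Every fixed convex combination of $t_j$ and $t_{j+1}$ is therefore $\delta_j$-stable. Apply Lemma S.4 to $n+1$ equally spaced points of this segment. Their spacing on $\Omega_j$ is at most $C_0\eta/n\le h/2$. Thus $\mathbb P(\Omega_{j+1}^c)\le\delta_j+(n+1)n^5\delta_j\le\delta_{j+1}$, which completes the induction.

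Take $J=\lceil2\log n/\log(1/\gamma)\rceil=o(\log n)$, so that $\delta_J=e^{-(1-o(1))\lambda}$. On $\Omega_J$ we have $|F(t_J)-t_J|\le n^{-2}$, and $F$ is a contraction of the ball of radius $h/2$ around $t_J$. The iterates converge to a root $\hat\theta$ of $U$, with $|\hat\theta-t_J|\le2n^{-2}$. The Hessian $\hat A(\hat\theta)$ is invertible because $\|\nabla F(\hat\theta)\|<1$. By convexity, the root is unique.

If $\Omega_J$ holds for both the original and the modified sample, then $|\hat\theta-\hat\theta^{(i)}|\le\rho+4n^{-2}\le C_0\varepsilon h$. So $\hat\theta$ is $2\delta_J$-stable. By Lemma S.4, with probability at least $1-e^{-\lambda/2}$,
$$|\hat\theta|\le2K|U(0)|\le C_0\eta,\qquad \mathcal D(\hat\theta)\le C_1\eta.\tag{S4}$$
Together with (S2) and (S3), this proves the claims on $\hat\theta$ and $\hat A$.

Finally, apply Lemma S.3 with $t=\hat\theta$, $g=h$ and $Q=\psi\psi^T\mathbb 1\{|\theta|\le1/(2K)\}$. This is allowed because $d=n\varepsilon s\le n\varepsilon$. For $|\theta|\le1/(2K)$, Lemma S.2(a) and (A2) give $\|\bar Q(\theta)-V\|\le C|\theta|^{1/3}$. Since $\|V_n\|\le K^2d$ and the exceptional events are negligible,
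$$\mathbb E\|V_n(\hat\theta+hG)-V\|^2\le C\eta^{2/3}.\tag{S5}$$
The claim on $\hat V$ follows. ∎

### S.3 Proof of Theorem 3.2 and Corollary 3.3

Let $\hat t=\hat\theta$ if $U$ has a unique root and its norm is at most one. Otherwise let $\hat t=0$. Put
$$\theta_n^*=\mathbb E\hat t,\qquad b=A^{-1}a,\qquad T=\sqrt n\,a^T\hat t-\mathbb L_n(a).$$
We bound $\operatorname{Var}T$ first, and then $\theta_n^*$.

**Leaving out one observation.** Define $U^-$ and $\mathcal D^-$ by omitting the term $i=n$ from $U$ and $\mathcal D$. Apply (S4) to $Z_1,\dots,Z_{n-1}$ with the same $h$. The change of normalization from $n-1$ to $n$ costs $O(1/n)$. We obtain an event $\Omega^-$, depending only on these observations and with negligible complement, on which $U^-$ has a root $\theta^-$ satisfying $|\theta^-|+\mathcal D^-(\theta^-)\le C\eta$. By (S2),
$$\mathbb E|\theta^-|^2\mathbb 1_{\Omega^-}\le C(r^2+s^4).\tag{S6}$$

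Fix a sample in $\Omega^-$, and write $\mathbb E_z$ for expectation over $Z_n=z$. For every $z$, (S3) and the bound on $H_h$ give $\|\nabla F\|\le C(\eta+\varepsilon)\le1/2$ within distance $h$ of $\theta^-$. Also $|F(\theta^-)-\theta^-|\le K^2\varepsilon h$. Hence $U$ has the unique root $\hat t=\theta^-+\Delta$, with $|\Delta|\le2K^2\varepsilon h$.

The equation $U(\hat t)=0$ reads
$$A\Delta=-R-\frac1n\{\psi(0,z)+\xi\},\tag{S7}$$
where $R=U^-(\theta^-+\Delta)-U^-(\theta^-)-A\Delta$ and $\xi=\psi_h(\hat t,z)-\psi(0,z)$.

**Variance.** Put $\Gamma=\|\mathbb E_z\Delta\Delta^T\|$ and let $|v|=1$. Apply Lemma S.1(c) with $g=\bar h$ and
$$w(x)=v^T\Big\{\frac1n\sum_{i<n}\psi_{\bar h}(x,Z_i)-Ax\Big\}.$$
This function does not depend on $z$, and $\mathbb E_G|\nabla w(\theta^-+\bar hG)|^2\le\mathcal D^-(\theta^-)^2$. Therefore
$$\mathbb E_z(v^TR)^2\le C\eta^2\Gamma.\tag{S8}$$
Next apply Lemma S.1(a) for each $z$, and then Lemma S.2(a). Large values of $h|G|$ contribute a negligible amount, so
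$$\mathbb E_z(v^T\xi)^2\le e\,\mathbb E_G\mathbb E_z\big\{v^T(\psi(\theta^-+hG,z)-\psi(0,z))\big\}^2\le C\eta^{2/3}.\tag{S9}$$

Equations (S7)–(S9) and (A2) give $\Gamma^{1/2}\le C\eta\Gamma^{1/2}+C/n$. Hence $\Gamma\le C/n^2$. Substituting this into (S8) and using (S7) again, we obtain
$$\mathbb E_z\big\{a^T\Delta+n^{-1}b^T\psi(0,z)\big\}^2\le C\eta^{2/3}/n^2.$$
So $\operatorname{Var}(T\mid Z_{1:n-1})\le C\eta^{2/3}/n$ on $\Omega^-$. The statistic $T$ is symmetric in the observations, and $|T|\le Cn$. The Efron–Stein inequality yields
$$\operatorname{Var}T\le n\,\mathbb E\operatorname{Var}(T\mid Z_{1:n-1})\le C\eta^{2/3}.$$
Since $\mathbb ET=\sqrt n\,a^T\theta_n^*$, this proves the expansion. The Studentized limit follows from Lyapunov's theorem, (A2) and Proposition 3.1.

**Bias.** Outside a negligible event, $U(\hat t)=0$. By symmetry, $\mathbb E\,b^T\psi_h(\hat t,Z_n)=\mathbb E\,b^TU(\hat t)$ is therefore negligible. On $\Omega^-$, Lemma S.2(b) gives
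$$\mathbb E_z\,b^T\psi_h(\theta^-,z)=a^T\theta^-+O(|\theta^-|^2+s^2).$$

It remains to compare the arguments $\hat t$ and $\theta^-$. For $|y|\le2K^2\varepsilon h$, Lemma S.1(b) with $g=\bar h$ gives
$$H_h(\theta^-+y,z)=\mathbb E_G[\Lambda_yH_{\bar h}(\theta^-+\bar hG,z)]\preceq H^*(z):=2H_h(\theta^-,z)+I.$$
By Lemma S.2(b), $\|\mathbb E_zH^*\|\le C$. Any matrix with $0\preceq H\preceq H^*$ satisfies $|b^TH\Delta|\le(b^TH^*b)^{1/2}(\operatorname{tr}H^*)^{1/2}|\Delta|$. Integrating from $\theta^-$ to $\hat t$ and applying the Cauchy–Schwarz inequality, we get
$$\mathbb E_z|b^T\{\psi_h(\hat t,z)-\psi_h(\theta^-,z)\}|\le C\sqrt d\,\varepsilon h=Cd/n.$$
With (S6), these bounds give $|\mathbb E\,a^T\theta^-\mathbb 1_{\Omega^-}|\le C(r^2+s^2)$. Also $|\mathbb E_za^T\Delta|\le\Gamma^{1/2}\le C/n$. Thus $|a^T\theta_n^*|\le C(1+\sigma_n^2)d/n$, uniformly over unit vectors $a$.

**The corollary.** Case (i) follows from the bias bound. In case (ii), the law of $G$ is invariant under $O$, so $O\hat t$ has the same law as $\hat t$. Hence $O\theta_n^*=\theta_n^*$, and $a^T\theta_n^*=(Oa)^TO\theta_n^*=-a^T\theta_n^*$. So $a^T\theta_n^*=0$. ∎

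### S.4 Proof of Theorem 4.1

Put $\varrho=\sqrt{d/N}$. By (2), $\varrho^\beta=o(n^{-1/2})$, so Proposition 3.1 applies to the first block. It gives $|\theta^\circ|=O_{\mathbb P}(\varrho)$, and $\|\tilde A-A\|\le\varrho^{1/3}$ with probability tending to one. It therefore suffices to work conditionally on a first block for which this last bound holds and $|\theta^\circ|\le M\varrho$, with $M$ arbitrary but fixed. Constants may now depend on $M$ and $\beta$. At each level, $y_1,\dots,y_k$ are i.i.d. and independent of the new block.

**Decomposition.** Consider the polynomial map $P(y)=y-\tilde A^{-1}\Pi(y)$, of degree at most $k$, and put
$$P^*(y_1,\dots,y_k)=\sum_Sc_SP(\bar y_S).$$
Apply the polarization identity to the homogeneous polynomial $(x_0,x)\mapsto x_0^kP(x/x_0)$ at the points $(1,y_j)$. It shows that $P^*$ is symmetric, is affine in each argument, and equals $P$ on the diagonal. This is the polar form of $P$ (Ramshaw, 1989). Explicitly, each homogeneous term of degree $j$ is replaced by the average of its $j$-linear form over $j$ distinct arguments. The same identity gives $\sum_Sc_S=1$.

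We can write $t_l=P^*(y_1,\dots,y_k)-R_l-E_l$, where
$$R_l=\tilde A^{-1}\sum_Sc_S(m-\Pi)(\bar y_S),\qquad E_l=\tilde A^{-1}\sum_Sc_S(\Psi-m)(\bar y_S).$$
The term $E_l$ is centred given $y_1,\dots,y_k$. Using (A4) for $|y|\le1/K$ and (A1) elsewhere, we have for every $y$
$$|m(y)-\Pi(y)|\le C(|y|^\beta+\sqrt n\,|y|^{2\beta}).$$
By (A1) and the bounded differences inequality, $\mathbb E|E_l|^q\le C_q\varrho^q$ for every $q\ge1$. Since $\sqrt n\varrho^\beta\le1$, induction on $l\le L$ gives
$$\mathbb E|t_l|^q\le C_q\varrho^q,\qquad \mathbb E|R_l|^q\le C_q\varrho^{\beta q}\qquad\text{for every }q\ge1.\tag{S10}$$

**Mean.** Let $\mu_l=\mathbb Et_l$. By independence and multi-affinity, $\mathbb EP^*=P(\mu_{l-1})$. The linear part of $P$ has norm $O(\varrho^{1/3})$, and $|\mu_{l-1}|\le C\varrho$. Hence
$$|\mu_l|\le C\varrho^{1/3}|\mu_{l-1}|+C\varrho^\beta.$$
As $L\ge3\beta$, we obtain $|\mu_L|\le C\varrho^\beta=o(n^{-1/2})$.

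**Fluctuations.** Let $\gamma_l=\|\operatorname{Cov}t_l\|^{1/2}$ and $|v|=1$. The gradient of $v^TP^*$ with respect to $y_j$ depends only on the other arguments. By (S10), its $L^2$ norm is $O(\varrho^{1/3})$. The Efron–Stein inequality, applied to $y_1,\dots,y_k$, gives
$$\operatorname{Var}(v^TP^*)\le C\varrho^{2/3}\gamma_{l-1}^2.$$
By (S10) with $q=2\beta$, we have $\mathbb P(\max_S|\bar y_S|>1/(2K))\le C/n$. So (A1) and (A2) give $\mathbb E(v^TE_l)^2\le C/N$. Therefore
$$\gamma_l\le C(\varrho^{1/3}\gamma_{l-1}+\varrho^\beta+N^{-1/2}).$$
Since $\gamma_0=0$, we get $\gamma_l\le CN^{-1/2}$ for all $l\le L$. At the last level,
$$a^T(t_L-\mu_L)=-a^TE_L+O_{\mathbb P}(\varrho^{1/3}N^{-1/2}+\varrho^\beta).$$
The remainder is $o_{\mathbb P}(n^{-1/2})$ by (2).

Condition on $y_1,\dots,y_k$ and apply Lemma S.2(a) to the last block. Since $\sum_Sc_S=1$, this gives
$$a^TE_L=a^T\tilde A^{-1}\Psi(0)+O_{\mathbb P}(\varrho^{1/3}n^{-1/2}).$$
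The matrix $\tilde A$ is independent of this block, so replacing it by $A$ causes an error of the same order. The block omits only $o(n)$ observations, and (3) follows. The coverage statement follows from Lyapunov's theorem and Proposition 3.1. ∎

### S.5 Proof of Theorem 4.2

**A bit that cannot be estimated.** For large $d$, the Gilbert–Varshamov bound provides $2^J$ points $\omega\in\{-1,1\}^{d-1}$, with $J\ge d/10$, whose pairwise Hamming distances are at least $(d-1)/4$. Label them bijectively by $(B_1(\omega),\dots,B_J(\omega))\in\{-1,1\}^J$. Put $\mu_\omega=(0,\omega)/(20\sqrt n)$. Under $\mathbb P_\omega$, let $Z\in\{-1,1\}^d$ have independent coordinates and mean $\mu_\omega$.

The Kullback–Leibler divergence of the law of the sample from the uniform law is at most $n|\mu_\omega|^2\le d/400$. For a uniformly drawn $\omega$, the bits $B_j$ are independent. The mutual informations therefore satisfy
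$$\sum_{j=1}^JI(B_j;Z_{1:n})\le I(\omega;Z_{1:n})\le d/400.$$
Fix $j$ with $I(B_j;Z_{1:n})\le1/40$. By Pinsker's inequality, the laws of the sample given $B_j=1$ and given $B_j=-1$ are within total variation distance $\sqrt{1/20}<1/3$. Every guess of $B_j$ is thus wrong with probability at least $1/3$.

**The loss.** Put $\rho=r/80$. The balls of radius $\rho$ around the points $\mu_\omega$ are disjoint and lie in $\{|\theta|\le1/16\}$. Let $\chi(x)=x_1\chi_0(|x|^2)$, where $\chi_0$ is a fixed smooth function equal to one on $[0,1/4]$ and to zero on $[1,\infty)$. Each derivative of $\chi$ has operator norm bounded independently of $d$.

Let $\Phi_0(\theta)=|\theta|^2/2$ for $|\theta|\le1$, and $\Phi_0(\theta)=|\theta|-1/2$ otherwise. Define
$$\ell(\theta,z)=\Phi(\theta)-z^T\theta,\qquad \Phi(\theta)=\Phi_0(\theta)+\kappa\rho^{\beta+1}\sum_\omega B_j(\omega)\,\chi\Big(\frac{\theta-\mu_\omega}\rho\Big).$$
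For a small constant $\kappa\le1/4$, the function $\Phi$ is convex and $|\nabla\Phi|\le2$. Under $\mathbb P_\omega$ we have $m=\nabla\Phi-\mu_\omega$, so
$$\theta_0=\mu_\omega-\kappa\rho^\beta B_j(\omega)e_1.$$

Conditions (A1) and (A2) hold because $Z$ has independent bounded coordinates with variances at least $1/2$. For $|y|\le\rho/4$ we have $m(\theta_0+y)=y$. For $\rho/4<|y|\le1/2$,
$$|m(\theta_0+y)-y|\le C\rho^\beta\le C'|y|^\beta,\qquad \|\nabla m(\theta_0+y)-I\|\le C\rho^{\beta-1}\le C'|y|.$$
So (A3) and (A4) hold, with $A=I$ and $\Pi(y)=y$.

If $|T-e_1^T\theta_0|<\kappa\rho^\beta$, then the sign of $-T$ equals $B_j(\omega)$. This proves the first bound. Under every $\mathbb P_\omega$, the quantity $\mathbb L_n(e_1)/\sqrt n$ is the sample mean of the first coordinate of $Z$. Applying the first bound to $T$ minus this mean proves the second. ∎

### S.6 Proofs for Section 5

**The assumptions.** The weight $W$ is bounded, $\mathbb E[W\mid X,\tilde T]=1$ and $W^2\ge W$. This gives (A1) and (A2), with $V\succeq p(1-p)\mathbb EXX^T$.

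Let $\tilde f(t\mid X)=f(t\mid X)\mathbb 1\{t\le\tau\}$. Then $|\tilde f(X^T\theta_0+t\mid X)-f(X^T\theta_0\mid X)|\le C|t|$ for all real $t$. With $\theta_u=\theta'+u(\theta-\theta')$,
$$m(\theta)-m(\theta')=\int_0^1\mathbb E\big[\tilde f(X^T\theta_u\mid X)XX^T\big](\theta-\theta')\,du.$$
Hölder's inequality and the moment bound on $X$ now give (A3).

**Proof of Proposition 5.1.** Bitouzé et al. (1999) prove an exponential inequality for the Kaplan–Meier estimator. It implies that $\sup_t\mathbb P(\tilde T\ge t)|\hat S_c(t)-S_c(t)|=O_{\mathbb P}(n^{-1/2})$, uniformly over the underlying laws. Hence $\omega_n:=\max_i|w_i-1|=O_{\mathbb P}(n^{-1/2})$.

Let $\zeta=U^w(\hat\theta)=n^{-1}\sum_i(w_i-1)\psi_h(\hat\theta,Z_i)$. The Cauchy–Schwarz and Jensen inequalities give
$$|\zeta|\le\omega_n\|\hat V\|^{1/2}=O_{\mathbb P}(n^{-1/2}).$$
By positivity, $(1-\omega_n)\hat A(\theta)\preceq\hat A^w(\theta)\preceq(1+\omega_n)\hat A(\theta)$ for every $\theta$. Since $\sigma_n\ge1$, (S3) and (S4) show that, for each fixed $M$,
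$$\sup_{|\theta-\hat\theta|\le M/\sqrt n}\|\hat A^w(\theta)-A\|=o_{\mathbb P}(1).$$
The contraction principle, applied to $\theta\mapsto\theta-A^{-1}U^w(\theta)$, gives a unique root
$$\hat\theta^w=\hat\theta-A^{-1}\zeta+o_{\mathbb P}(n^{-1/2}).$$
In particular, $\hat A^w$ is consistent. Consistency of $\hat V^w$ follows from (S5), Lemma S.1(a) and the same comparison of weights.

Finally, let $b=A^{-1}a$ and $\xi_i=\psi_h(\hat\theta,Z_i)-\psi(\theta_0,Z_i)$. By (S9) and symmetry,
$$\Big|b^T\zeta-\frac1n\sum_i(w_i-1)b^T\psi(\theta_0,Z_i)\Big|\le\frac{\omega_n}n\sum_i|b^T\xi_i|=O_{\mathbb P}(\eta^{1/3}n^{-1/2}).$$
Combining this with Theorem 3.2 gives the expansion. ∎

**Proof of Corollary 5.2.** Here $e_1^T\theta_0=0$, and the reflection of the first coordinate satisfies the condition of Corollary 3.3(ii). Hence $e_1^T\theta_n^*=0$. Also, $e_1$ is an eigenvector of $A$.

It follows that $e_1^TA^{-1}\psi(\theta_0,Z_i)$ is the treatment sign of subject $i$ times a bounded variable. These bounded variables and the weights $w_i$ are jointly independent of the signs. Conditionally on them, $n^{-1/2}\sum_i(w_i-1)e_1^TA^{-1}\psi(\theta_0,Z_i)$ is centred and has variance $O(\omega_n^2)$. Thus $\sqrt n\,e_1^T\hat\theta^w=\mathbb L_n(e_1)+o_{\mathbb P}(1)$, and the consistency of $\hat A^w$ and $\hat V^w$ completes the proof. ∎
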